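# THE WORST-CASE PRICE OF ADAPTING TO MONOTONE ELLIPSOIDS IN CORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A p-dimensional trend is observed in Gaussian noise whose covariance matrix has condition number at most K. The coefficients of the trend in a given orthonormal basis lie in an unknown ellipsoid with nonincreasing semi-axes, and the loss is Mahalanobis. In white noise, one estimator asymptotically attains Pinsker's bound on all such ellipsoids. In correlated noise this can fail. In the worst case over dimension and covariance, as the bound tends to infinity, the best attainable multiple of the bound is exactly $16K/(1+\sqrt{1+8K})^2$. This factor exceeds 1 for every $K>1$ and increases to 2. For K bounded away from 1 and bounds of at most $p/2$, we also find the order of magnitude that the bound must exceed for the price to vanish. The upper bounds for general covariance persist with the sample covariance matrix when the number of replicates is a large enough multiple of p.

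## 1. INTRODUCTION

Shrinkage in an ordered basis exploits the belief that a trend is smooth without specifying how smooth. In white noise, ignorance of the degree of smoothness costs nothing asymptotically (Efromovich and Pinsker [10], Beran and Dümbgen [5], Cavalier and Tsybakov [6]). Beran [4] treated noise with covariance Σ by the REACT estimator, which whitens the data and then shrinks monotonically. His minimax theorem concerns a basis that is economical for the whitened trend $\Sigma^{-1/2}\mu$. Prior knowledge, such as slow variation in the mean thickness of a board, usually concerns μ. This paper asks what adaptation costs when the basis is economical for the trend itself.

Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$ vectors, with Σ positive definite. Rotate coordinates so that the chosen ordered basis is the standard one. Put $x=n^{1/2}\bar x$ and $\theta=n^{1/2}\mu$. The risk of an estimator is
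$$R(\hat\theta,\theta,\Sigma)=\mathrm E(\hat\theta-\theta)'\Sigma^{-1}(\hat\theta-\theta).$$
This is p times the risk in [4]. Let $\mathcal M=\{a\in R^p:0\le a_1\le\dots\le a_p\}$ and write $a[\theta]=\sum a_i\theta_i^2$. The *monotone ellipsoids* are the sets $E(a)=\{\theta:a[\theta]\le1\}$ with $a\in\mathcal M$. Define
$$M(a)=\Sigma^{1/2}\mathrm{diag}(a)\Sigma^{1/2},\qquad F(a)=(I-M(a)^{1/2})_+,\qquad \psi(a)=\mathrm{tr}\,F(a)^2. \tag{1}$$
Pinsker's bound [17] for the minimax risk over $E(a)$ is
$$\nu(a,\Sigma)=\inf_{c>0}\{c+\psi(ca)\}. \tag{2}$$

For $1\le v\le p$, we measure the price of not knowing a by
$$A_p(K,v)=\sup_{\mathrm{cond}(\Sigma)\le K}\ \inf_{\hat\theta}\ \sup_{a\in\mathcal M:\ \nu(a,\Sigma)\ge v}\ \sup_{\theta\in E(a)}\frac{R(\hat\theta,\theta,\Sigma)}{\nu(a,\Sigma)}.$$
Here cond denotes the ratio of largest to smallest eigenvalue, and the estimator may use Σ. Taking $a=0$ shows that $A_p\ge1$. Our main result is that, for every $K\ge1$,
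$$\lim_{v\to\infty}\ \sup_{p\ge v}A_p(K,v)=\rho(K)=\frac{16K}{(1+\sqrt{1+8K})^2}. \tag{3}$$
The number $\rho(K)$ is the root in $[1,2)$ of $K(2-\rho)^2=\rho$. For instance, $\rho(3)=4/3$ and $\rho(6)=3/2$. Arbitrarily weak correlation can thus defeat sharp adaptation, yet no fixed condition number forces the risk to double. If Σ is restricted to be diagonal, the limit is 1.

The closest earlier results are positive ones. Monotone shrinkage in white noise is studied in [5], [6] and by Ma, Foster and Stine [15]. Sharp adaptation has been extended to diagonal inverse problems [7], to Sobolev classes in heteroscedastic regression [11], and to a correlated sequence model arising from random designs [13]. Baraud, Giraud and Huet [2] and Bellec [3] select or aggregate noncommuting linear estimators, at a cost logarithmic in their number. For monotone ellipsoids that cost grows with p, so their bounds do not by themselves give (3). Han and Zhang [14] study coordinatewise empirical Bayes rules in correlated noise. We know of no earlier determination of the price in (3), or proof that it exceeds 1.

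Section 2 describes a least favorable noise. Section 3 states the theorems, including the threshold for sharp adaptation and the extension to unknown Σ. The proofs are in Section 4.

## 2. NOISE THAT PAIRS COORDINATES

Fix $K>1$ and put $\kappa=1/K$, $\rho=\rho(K)$ and $h=(2-\rho)/\rho$. Then $\kappa=(2-\rho)h<h<1$.

*The covariance.* Let $Q_0$ be a symmetric $2\times2$ matrix with eigenvalues κ and 1 and upper left entry h. Take $p=2m$. Let the pairs of coordinates $(i,\,p+1-i)$, $1\le i\le m$, be independent, each with covariance $Q_0^{-1}$. Such pairing occurs naturally: with a different $Q_0$, it is how independent errors with alternating variances appear in the discrete sine basis.

We have
$$\det\{Q_0-\rho\,\mathrm{diag}(h,1)\}=\kappa-\rho h(2+\kappa-h)+\rho^2h=0.$$
Hence some $u\in R^2$ satisfies $u'Q_0u=1$ and $hu_1^2+u_2^2=1/\rho$. Given $\rho'\in(1,\rho)$, choose $\alpha\in(h,1)$ with $\alpha u_1^2+u_2^2\le1/\rho'$. Then choose $\beta\ge1$ so large that $Q_0\preceq\mathrm{diag}(\alpha,\beta)$.

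*The ellipsoids.* For $1\le k\le m$, define $a^{(k)}\in\mathcal M$ by
$$a^{(k)}_i=\alpha\ \ (i\le k),\qquad a^{(k)}_i=1\ \ (k<i\le p+1-k),\qquad a^{(k)}_i=\beta\ \ (i>p+1-k).$$
Pairs before the k-th receive the weights $(\alpha,\beta)$, and pairs after it receive $(1,1)$. Both diagonal matrices dominate $Q_0$. The k-th pair receives $(\alpha,1)$, a rank one change from $(1,1)$. Thus $M(a^{(k)})$ has at most one eigenvalue below 1.

Let $\theta^{(k)}$ equal $(\log m)^{1/2}u$ on the k-th pair and vanish elsewhere. Then
$$\psi(a^{(k)})\le1,\qquad a^{(k)}[\theta^{(k)}]\le(\log m)/\rho'. \tag{4}$$
By (2), $\theta^{(k)}$ lies in a monotone ellipsoid whose Pinsker bound is at most $1+(\log m)/\rho'$.

*The cost of not knowing k.* The whitened vectors $\Sigma^{-1/2}\theta^{(k)}$ are orthogonal, with squared length $s^2=\log m$. A uniform prior on k gives the familiar single spike problem $y_j=s1\{j=k\}+e_j$ with standard normal errors (cf. [9]). Its Bayes risk is
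$$(1-\pi_m)\log m, \tag{5}$$
where $\pi_m$ is the expected posterior probability of the true index. That probability is at most $\exp\{s(y_k-\max_{j\ne k}y_j)\}$. Since $y_k/s\to1$ and $\max_{j\ne k}y_j/s\to\sqrt2$ in probability, $\pi_m\to0$. The ellipsoid therefore locates a spike that the data cannot locate.

*REACT in this noise.* Let $z=\Sigma^{-1/2}x$, and let g be one minus the REACT shrinkage vector of [4], computed with the true Σ. Comparing its estimated risk with that of no shrinkage gives $\sum g_i^2z_i^2\le2\sum g_i\le2pg_p$. Hence $\sum g_i^2z_i^2\le\min(2p,4p^2/z_p^2)$.

Take $\theta=(t,0,\dots,0)'$ and let $t\to\infty$. Because $(\Sigma^{-1/2})_{p1}\ne0$, the risk of REACT tends to p. Yet all these trends lie in $E(0,1,\dots,1)$, whose Pinsker bound is at most 2. A different estimator is needed.

## 3. ADAPTIVE ESTIMATORS AND THEIR LIMITS

**3.1. Oracle and Candidate Estimators.** The linear estimator $\Sigma^{1/2}F(a)\Sigma^{-1/2}x$ has risk at most $\psi(a)+a[\theta]$, because $(I-F(a))^2\preceq M(a)$. An oracle who knows a can use $F(ca)$ with the best c and so achieve (2). Pinsker [17] showed that (2) is the minimax risk among linear estimators, and that its ratio to the unrestricted minimax risk tends to 1 as $\nu\to\infty$ (see Theorems 5 and 6 in [4]). These facts explain the benchmark. Our proofs use only formula (2).

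The adaptive estimators have the following form. Let S be a working covariance matrix, used in place of Σ in (1), and put $z=S^{-1/2}x$. Let $\mathcal D$ be a finite list of sequences in $\mathcal M$, with weights satisfying $\sum e^{-w_d}\le1$. For $0<\epsilon\le1/4$, set
$$\hat d=\operatorname*{argmin}_{d\in\mathcal D}\{|z-F(d)z|^2+2\,\mathrm{tr}F(d)+16w_d/\epsilon\},\qquad \hat\theta=S^{1/2}F(\hat d)z. \tag{6}$$
The difficulty is to find an adequate list whose weights do not grow with p.

**3.2. The Price of Adaptation.** Parts (a) and (b) of the first theorem together give (3).

**Theorem 1.** *Fix $K\ge1$.*

*(a) For every $\eta>0$ there is a constant $C(K,\eta)$ with the following property. For every p and every Σ with $\mathrm{cond}(\Sigma)\le K$, some estimator satisfies*
$$\sup_{\theta\in E(a)}R(\hat\theta,\theta,\Sigma)\le(\rho(K)+\eta)\,\nu(a,\Sigma)+C(K,\eta)\qquad\text{for all }a\in\mathcal M. \tag{7}$$

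*(b) For every $v\ge1$, $\liminf_{p\to\infty}A_p(K,v)\ge\rho(K)$.*

*(c) If Σ is diagonal, then (a) holds with 1 in place of $\rho(K)$.*

The next theorem allows K to grow with p. Put
$$L=\min(p,\,1+\log K),\qquad \Lambda=L\log(ep/L).$$

**Theorem 2.** *(a) For every $\eta>0$ there is a constant $C(\eta)$ such that, for all p, K and Σ with $\mathrm{cond}(\Sigma)\le K$, some estimator satisfies*
$$\sup_{\theta\in E(a)}R(\hat\theta,\theta,\Sigma)\le(1+\eta)\,\nu(a,\Sigma)+C(\eta)\Lambda\qquad\text{for all }a\in\mathcal M. \tag{8}$$

*(b) Let $p\to\infty$, with $K=K_p\ge K_0>1$ and $1\le v=v_p\le p/2$. Then $A_p(K,v)\to1$ if and only if $v/\Lambda\to\infty$.*

In [4] the minimax risk is proportional to p. On that scale, the condition in (b) becomes $\log K=o(p)$.

The lower bounds hold with Σ known, and hence also with Σ unknown. The upper bounds survive estimation of Σ.

**Theorem 3.** *If $n\ge C'p$, then (7) and (8) hold, with larger additive constants, for estimators that use only $\bar x$, the sample covariance matrix, K and η. The constant $C'$ depends only on $(K,\eta)$ for (7) and only on η for (8).*

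The price is also paid in the classical sequence model, where the ellipsoid is fixed and the noise level τ tends to zero. After division by τ, the ellipsoid $E(a)\subset\ell^2$ becomes $E(\tau^2a)$.

**Theorem 4.** *For every $K>1$ there is a covariance operator Σ on $\ell^2$, with spectrum $\{1,K\}$, that has the following property. For every family of estimators $\hat\theta_\tau$, some fixed positive nondecreasing sequence $a_i\to\infty$ satisfies*
$$\limsup_{\tau\to0}\ \sup_{\theta\in E(\tau^2a)}R(\hat\theta_\tau,\theta,\Sigma)/\nu(\tau^2a,\Sigma)\ge\rho(K).$$

The constant $\rho(K)$ is a worst case, and a particular Σ may cost less. The unfavorable sequences have long flat stretches, so no price is claimed for Sobolev ellipsoids. Our constant $C(K,\eta)$ is enormous, and the estimator in Theorem 1 is not offered as a practical algorithm.

## 4. PROOFS

The dimension is removed from (7) by a theorem of Bárány and Lehel [1]. See Pálvölgyi and Gyárfás [16] for quantitative bounds.

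**Theorem 5.** *For every J there is a finite number $b_J$ such that every finite set $V\subset R^J$ has a subset $V_0$ of at most $b_J$ points with this property: each point of V lies in the smallest closed axis-parallel box containing some two points of $V_0$.*

In Lemmas 1, 2, 4 and 5, the quantities M, F and ψ are computed from S. A common rescaling of the data and the ellipsoids lets us assume that $I\preceq S\preceq KI$. Write $\kappa=1/K$, $\rho=\rho(K)$, $Q=S^{-1}$ and $Q[\theta]=\theta'Q\theta$. The symbols ∧ and ∨ denote coordinatewise minimum and maximum.

Let $N(a,s)$ count the eigenvalues of $M(a)$ below s, and put $N(a)=N(a,1)=\mathrm{rank}\,F(a)$. By the Courant–Fischer theorem, $N(a,s)$ is the least codimension of a subspace on which $a[\theta]\ge sQ[\theta]$. Both N and ψ are nonincreasing in a.

The first lemma is a selection inequality of standard type (cf. [2], [3]).

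**Lemma 1.** *If $(1-\delta)S\preceq\Sigma\preceq S$ with $0\le\delta<1$, then estimator (6) satisfies*
$$R(\hat\theta,\theta,\Sigma)\le\frac{1+\epsilon}{(1-\epsilon)(1-\delta)}\min_{d\in\mathcal D}\{d[\theta]+\psi(d)+\delta N(d)+16w_d/\epsilon\}. \tag{9}$$

**Proof.** Put $\xi=S^{-1/2}\theta$ and $e=z-\xi$. The covariance V of e lies between $(1-\delta)I$ and I. With $F=F(d)$, define
$$r_d=\psi(d)+|(I-F)\xi|^2,\qquad \ell_d=|Fz-\xi|^2,\qquad T_d=|z-Fz|^2+2\,\mathrm{tr}F-|e|^2.$$
Then $\mathrm E\ell_d\le r_d\le\psi(d)+d[\theta]$, and
$$\mathrm ET_d-r_d=\mathrm{tr}\{(I-V)(2F-F^2)\}\in[0,\delta N(d)].$$

Both $\ell_d$ and $T_d$ have the form $g'Bg+b'g+\text{const}$, with g standard normal, $\|B\|\le1$, $\mathrm{tr}B^2\le4\psi(d)$ and $|b|^2\le4|(I-F)\xi|^2$. After centering, such a variable has log moment generating function at most $\lambda^2(\mathrm{tr}B^2+|b|^2/2)/(1-2|\lambda|)$. For $|\lambda|\le1/4$ this is at most $8\lambda^2r_d$.

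Let $Y_d$ stand for either $\ell_d-\mathrm E\ell_d$ or $\mathrm ET_d-T_d$. Jensen's inequality with $\lambda=\epsilon/8$ gives
$$\mathrm E\max_d\{Y_d-\epsilon r_d-8w_d/\epsilon\}\le(8/\epsilon)\log\sum e^{-w_d}\le0.$$
Because $\hat d$ minimizes $T_d+16w_d/\epsilon$, it follows that for every d
$$(1-\epsilon)\mathrm Er_{\hat d}+8\mathrm Ew_{\hat d}/\epsilon\le r_d+\delta N(d)+16w_d/\epsilon.$$
Also $\mathrm E\ell_{\hat d}\le(1+\epsilon)\mathrm Er_{\hat d}+8\mathrm Ew_{\hat d}/\epsilon$. Combine these bounds with $\Sigma^{-1}\preceq Q/(1-\delta)$. ∎

Put $\gamma=(1+\epsilon)^2/(1-2\epsilon)^2$. Let $l_1<\dots<l_J$ be the integer powers of $1+\epsilon$ in $[\epsilon^2/K,\gamma/\epsilon]$, so that $J\le C(\epsilon)(1+\log K)$. Let $\mathcal G$ consist of the sequences in $\mathcal M$ with values in $\{0,l_1,\dots,l_J\}$.

**Lemma 2.** *For each $a\in\mathcal M$ there is $a^\circ\in\mathcal G$ with*
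$$a^\circ\le\gamma a,\qquad\psi(a^\circ)\le\gamma\psi(a),\qquad N(a^\circ)\le\psi(a)/\epsilon^2.$$

**Proof.** Let $f_1\ge f_2\ge\cdots$ be the eigenvalues of $F(a)$, and put $a^*=(1+\epsilon)(a\wedge\epsilon^{-1})$. Split $\theta=\theta_1+\theta_2$, where $\theta_2$ holds the coordinates with $a_i>1/\epsilon$. If $s\le1$ and $a[\theta_1]\ge sQ[\theta_1]$, then
$$sQ[\theta]\le(1+\epsilon)a[\theta_1]+(1+1/\epsilon)|\theta_2|^2=a^*[\theta].$$
Hence $N(a^*,s)\le N(a,s)$ for $s\le1$. The j-th smallest eigenvalue of $M(a^*)$ is therefore at least $(1-f_j)^2$.

Set the entries of $a^*$ below $\epsilon^2/K$ to zero. This lowers each eigenvalue by at most $\epsilon^2$, and its square root by at most ε. Multiply the sequence by $(1-2\epsilon)^{-2}$ and round its nonzero entries up to powers of $1+\epsilon$. The result $a^\circ$ lies in $\mathcal G$ and is at most $\gamma a$. The j-th largest eigenvalue of $F(a^\circ)$ is at most $(f_j-\epsilon)_+/(1-2\epsilon)$, which gives the other two claims. ∎

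The constant ρ comes from the following extremal problem.

**Lemma 3.** *Let $y_1,y_2$ be nonnegative nonincreasing step functions on $[0,W]$, each with integral at most 1. Put $\phi(y)=y/(1+y)$ and $\sigma=(1+W)^{-1/2}$. Then*
$$\mathcal I=\int_0^W\phi(y_1\vee y_2)\le2(1-\sigma).$$

**Proof.** Adding constants, we may assume that both integrals equal 1. Let $m_i(s)$ be the length of $\{y_i>s\}$. Then $\mathcal I=\int_0^\infty\phi'(s)\max\{m_1(s),m_2(s)\}\,ds$, which is convex in the distribution of each $y_i$. A finitely supported distribution is a mixture of distributions with the same mean and at most two atoms. We may therefore assume that $y_i=\beta_i$ on $[0,c_i]$ and $y_i=\alpha_i$ thereafter, where $\alpha_i\le1/W\le\beta_i$ and $\beta_1\le\beta_2$.

The inequality between arithmetic and geometric means gives
$$\phi(y)\le s^2+(1-s)^2y\qquad(y\ge0,\ 0\le s\le1). \tag{10}$$
Note that $\phi(1/W)=\sigma^2$ and $W\sigma^2+(1-\sigma)^2=2(1-\sigma)$.

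If $c_2\ge c_1$, then $y_1\vee y_2\le y_2\vee W^{-1}$. By (10) with $s=\sigma$, the integrand is at most $\sigma^2+(1-\sigma)^2y_2$, and the claim follows.

If $c_2<c_1$ and $\alpha_2\le\alpha_1$, then Jensen's inequality and (10) give
$$\mathcal I=\int\phi(y_1)+c_2\{\phi(\beta_2)-\phi(\beta_1)\}\le W\sigma^2+(1-\sigma)^2c_2\beta_2\le2(1-\sigma).$$

There remains the case $c_2<c_1$ and $\alpha_2>\alpha_1$. Replacing $\alpha_1$ by 0 and $c_1$ by $1/\beta_1$ does not decrease $y_1\vee y_2$. Put
$$X=\phi(\beta_1)\in[\sigma^2,1),\qquad t=\phi(\alpha_2)/\sigma^2\in[0,1],\qquad u=1-t\sigma^2.$$
Then $c_1=1/X-1$ and $uc_2(\beta_2-\alpha_2)=1-t$. Also $\phi(\beta_2)=t\sigma^2+u\,\phi(u(\beta_2-\alpha_2))$. Apply (10) to the last term with $s^2=(X-t\sigma^2)/u$ to obtain
$$\begin{aligned}\mathcal I&=c_1X+(W-c_1)t\sigma^2+c_2\{\phi(\beta_2)-X\}\\&\le1-X+t(1-\sigma^2/X)+(1-t)\big(\sqrt{1-t\sigma^2}-\sqrt{X-t\sigma^2}\big)^2.\end{aligned}$$
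With $P=(1-t\sigma^2)(X-t\sigma^2)$, this rearranges to
$$\mathcal I-2(1-\sigma)\le2(1-t)(\sigma-t\sigma^2-\sqrt P)-t(X-\sigma)^2/X. \tag{11}$$

Suppose that the first term on the right is positive, since otherwise we are done. Both $\sigma-t\sigma^2$ and $\sqrt P$ are at least $(1-t)\sigma$. Because $X\ge\sigma^2$,
$$(\sigma-t\sigma^2)^2-P=\sigma^2-X+t\sigma^2(1+X-2\sigma)\le t(1-\sigma)\{2\sigma^2-(1+\sigma)X\}.$$
The first term in (11) is thus at most $t(1-\sigma)\{2\sigma^2-(1+\sigma)X\}/\sigma$. The whole right side is then at most
$$-\frac t{\sigma X}\{(1+\sigma-\sigma^2)X^2-2\sigma^2(2-\sigma)X+\sigma^3\}.$$
The quadratic in braces is positive, since its discriminant is $4\sigma^3(\sigma-1)^3<0$. ∎

**Lemma 4.** *For $a',a''\in\mathcal G$,*
$$N(\rho(a'\wedge a''))\le(2J+1)\{N(a')+N(a'')\}. \tag{12}$$
*If S is diagonal, (12) holds with 1 in place of ρ.*

**Proof.** For diagonal S, $N(a)=\#\{i:a_iS_{ii}<1\}$ and the claim is immediate. This covers $K=1$, so assume $K>1$. We first show that, in any dimension, for $\kappa I\preceq Q\preceq I$ and nondecreasing $a',a''$,
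$$Q\preceq\mathrm{diag}(a')\ \text{ and }\ Q\preceq\mathrm{diag}(a'')\quad\Longrightarrow\quad Q\preceq\rho\,\mathrm{diag}(a'\wedge a''). \tag{13}$$

Put $a=a'\wedge a''$. By continuity we may assume that every $a_i>\kappa$. Fix θ and let $H=Q-\kappa I$. If $\theta'H\theta=0$, then $Q[\theta]\le\rho a[\theta]$. Otherwise put $w=H\theta/(\theta'H\theta)^{1/2}$. Since $ww'\preceq H$,
$$\sum w_i^2\le1-\kappa,\qquad\sum\frac{w_i^2}{a_i'-\kappa}\le1,\qquad\sum\frac{w_i^2}{a_i''-\kappa}\le1.$$

Let $b=(\rho-1)\kappa/\rho$ and $W=(1-\kappa)/b$. The identity $\kappa=(2-\rho)^2/\rho$ gives $(1+W)^{-1/2}=1-\rho/2$. On consecutive intervals of lengths $w_i^2/b$, define $y_1=b/(a_i'-\kappa)$ and $y_2=b/(a_i''-\kappa)$. Set both functions to zero on the rest of $[0,W]$. Lemma 3 yields
$$\rho\sum\frac{w_i^2}{\rho a_i-\kappa}=\int_0^W\phi(y_1\vee y_2)\le\rho.$$
By the Cauchy–Schwarz inequality, $\theta'H\theta=(w'\theta)^2\le\sum(\rho a_i-\kappa)\theta_i^2$. This proves (13).

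Now split $\{1,\dots,p\}$ into at most $2J+1$ intervals on which $a'$ and $a''$ are both constant. There is a subspace $\mathcal H$ of codimension at most $N(a')+N(a'')$ on which $Q[\theta]\le\min(a'[\theta],a''[\theta])$. Consider those θ whose restriction to each interval lies in $\mathcal H$. They form a subspace whose codimension is at most the right side of (12).

For such a θ, the normalized nonzero restrictions are orthonormal and span a subspace of $\mathcal H$. In that basis the forms $a'$ and $a''$ are diagonal with nondecreasing entries, and the compression of Q lies between $\kappa I$ and I. By (13), $Q[\theta]\le\rho(a'\wedge a'')[\theta]$. ∎

Lemma 4 controls rank only up to a large factor. The next lemma prevents that factor from reaching the risk. Its proof is an energy increment argument in the manner of Frieze and Kannan [12].

**Lemma 5.** *Let $\mathcal B=r\mathcal G$ with $1\le r\le2$. Let $d_0\in\mathcal B$ satisfy $N(d_0)\le q$, where $q\ge1$, and let $\zeta>0$. There is a subset of $\mathcal B$, of size bounded in terms of $(K,\epsilon,\zeta)$ alone, that contains for each $a\in\mathcal B$ with $a\ge d_0$ a sequence d such that*
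$$d_0\le d\le a,\qquad\psi(d)\le\psi(a)+\zeta q.$$

**Proof.** Put $b=2\gamma/\epsilon$ and consider all real vectors d with $d_0\le d\le b$. Each $M(d)$ has norm at most $bK$ and has at most q eigenvalues below 1. Define
$$g(m)=\big(1-\sqrt{m+(\zeta/8)^2}\big)_+^2,\qquad h=-g',\qquad G(d)=\mathrm{tr}\,g(M(d)).$$
The function g is convex, nonincreasing and continuously differentiable. Hence G is convex and nonincreasing. Moreover $0\le G\le q$ and $|G-\psi|\le\zeta q/4$. The negative gradient of G has coordinates
$$\omega_i(d)=\{S^{1/2}h(M(d))S^{1/2}\}_{ii}\ge0,\qquad\text{with }\sum\omega_i(d)\le Kh(0)q.$$

The matrix $h(M(d))-h(M(\tilde d))$ has rank at most $2q$. Polynomial approximation of h on $[0,bK]$ shows that its operator norm tends to zero with $\max|d_i-\tilde d_i|$, uniformly in p and S. Consequently there is $t\in(0,1]$, depending only on $(K,\epsilon,\zeta)$, such that
$$\sum|\omega_i(d)-\omega_i(\tilde d)|\le\zeta q/(8b)\qquad\text{whenever }\max|d_i-\tilde d_i|\le tb. \tag{14}$$

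Fix an integer $k>4bKh(0)/\zeta$. Given $d\in\mathcal B$ with $d\ge d_0$, cut $\{1,\dots,p\}$ at the k-quantiles of the weights $\omega(d)$. This produces at most $2k+1$ intervals, each of which is a singleton or has weight at most $\zeta q/(4b)$. Call $d\vee\tilde a$ a *successor* of d if $\tilde a\in\mathcal B$ is constant on these intervals. Each d has at most $(J+1)^{2k+1}$ successors.

Suppose that $d\le a$ and $G(d)>G(a)+\zeta q/2$. Convexity gives $\omega(d)\cdot(a-d)>\zeta q/2$. Let $\tilde a$ equal the minimum of a on each interval, and put $d^+=d\vee\tilde a\le a$. Because a is monotone, its oscillations on the intervals sum to at most b. Thus $\omega(d)\cdot(a-d^+)\le\zeta q/4$, and so $\omega(d)\cdot(d^+-d)>\zeta q/4$. By (14),
$$G(d^+)\le G(d+t(d^+-d))\le G(d)-t\zeta q/8.$$

Starting from $d_0$, at most $8/(t\zeta)$ such steps lead to some $d\le a$ with $G(d)\le G(a)+\zeta q/2$. Then $\psi(d)\le\psi(a)+\zeta q$. The sequences reachable from $d_0$ within that many steps form the required subset. ∎

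**Proof of Theorem 1.** For use in Theorem 3, we prove (a) for any S as in Lemma 1 with $\delta\le\epsilon^3/(4J+2)$. Known covariance is the case $S=\Sigma$, $\delta=0$.

Encode $a\in\mathcal G$ by the vector $j(a)\in R^J$ with entries $j_k(a)=\#\{i:a_i<l_k\}$. If $j(a)\le j(a')\vee j(a'')$, then $a\ge a'\wedge a''$. For each $q\in\{1,\dots,p\}$, apply Theorem 5 to the codes of
$$\mathcal G_q=\{a\in\mathcal G:N(a)\le q\}.$$
We obtain at most $b_J^2$ sequences $d_0=\rho(a'\wedge a'')$, with $a',a''\in\mathcal G_q$, such that each $a\in\mathcal G_q$ satisfies $\rho a\ge d_0$ for one of them. Lemma 4 gives $N(d_0)\le(4J+2)q$.

Apply Lemma 5 to each $d_0$, with this rank bound, $r=\rho$ and $\zeta=\epsilon^3/(4J+2)$. The union $\mathcal D_q$ of the resulting subsets has at most $B=B(K,\epsilon)$ elements. Since $\psi(\rho a)\le\psi(a)$, it contains for every $a\in\mathcal G_q$ a sequence d with
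$$d\le\rho a,\qquad\psi(d)+\delta N(d)\le\psi(a)+2\epsilon^3q. \tag{15}$$
In (6), list the elements of each $\mathcal D_q$ with weight $\log\{2Bq(q+1)\}$, and the zero sequence with weight $\log2$.

Let $a\in\mathcal M$, $\theta\in E(a)$ and $c>0$. Apply (15) to the sequence $(ca)^\circ$ of Lemma 2, with
$$q=\max\{1,N((ca)^\circ)\}\le1+\psi(ca)/\epsilon^2.$$
The resulting d satisfies $d[\theta]\le\rho\gamma c$. Its weight is logarithmic in q, so $16w_d/\epsilon\le\epsilon\psi(ca)+C(K,\epsilon)$. The minimum in (9) is therefore at most
$$(\rho\gamma+3\epsilon)\{c+\psi(ca)\}+C(K,\epsilon)+1.$$
Since $S\succeq\Sigma$, the value of ψ computed from S is at most the value computed from Σ. Taking the infimum over c and then ε small proves (a). For (c), use the diagonal case of Lemma 4 and replace ρ by 1 throughout.

For (b) we may assume $K>1$. We give a construction that also serves for Theorem 2. Take the example of Section 2 with condition number $K_0$, and put $\lambda=\beta/\alpha$ and $k_0=\lceil v\rceil$. For $p\ge k_0+2mZ$, arrange the coordinates in independent groups, in the following order.

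- The first $k_0$ coordinates have unit variance and $a_i=0$.
- For $j=0,\dots,Z-1$, the next $2m$ coordinates form a copy of the example, with $\lambda^jQ_0$ in place of $Q_0$. They carry the weights $\lambda^ja^{(k)}$ and the mean $\lambda^{-j/2}\theta^{(k)}$, with k chosen separately for each copy.
- Any remaining coordinates have unit variance, mean zero and $a_i=\lambda^Z\beta$.

Every such a is nondecreasing, and $\mathrm{cond}(\Sigma)\le K_0\lambda^{Z-1}$. Put $c=Z(\log m)/\rho'$. By (4) and (2), $\theta\in E(a/c)$ whatever its first $k_0$ coordinates are, and
$$k_0\le\nu(a/c,\Sigma)\le k_0+Z+c.$$

Give the Z indices independent uniform priors. Give the first $k_0$ means independent normal priors whose variance tends to infinity. The Bayes risks of the groups add. If $K_0\lambda^{Z-1}\le K$, then (5) yields
$$A_p(K,v)\ge\frac{k_0+Z(1-\pi_m)\log m}{k_0+Z+Z(\log m)/\rho'}. \tag{16}$$
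Take $K_0=K$ and $Z=1$. Let $m\to\infty$ with p, and then let $\rho'\uparrow\rho(K)$. ∎

**Proof of Theorem 2.** If $L=p$, then $\hat\theta=x$ satisfies (8). Otherwise $J\le C(\epsilon)L$, so
$$\log|\mathcal G|=\log\binom{p+J}{J}\le J\log\{e(p+J)/J\}\le C_1(\epsilon)\Lambda.$$
List all of $\mathcal G$ with weight $\log(2|\mathcal G|)$, and the zero sequence with weight $\log2$. Take $d=(ca)^\circ$ in (9). For $\delta\le\epsilon^3$ and $\theta\in E(a)$, Lemma 2 bounds the minimum there by
$$(\gamma+\epsilon)\{c+\psi(ca)\}+C_2(\epsilon)\Lambda.$$
This proves (a) and the sufficiency in (b).

For necessity, pass to a subsequence on which $v/\Lambda$ is bounded. Fix $\rho'\in(1,\rho(K_0))$. Choose $m_0\ge2$ and $c_0>0$ such that
$$(1-\pi_m)\log m\ge1+(1/\rho'+c_0)\log m\qquad\text{for all }m\ge m_0.$$
In (16) take
$$Z=\min\Big\{1+\Big\lfloor\frac{\log(K/K_0)}{\log\lambda}\Big\rfloor,\ \Big\lfloor\frac p{8m_0}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac p{8Z}\Big\rfloor.$$
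For large p these choices are permitted, because $v\le p/2$. The ratio $Z/L$ is bounded above and below by positive constants, and $m\ge\max\{m_0,p/(16Z)\}$. Hence $Z\log m\ge c_1\Lambda$ for some $c_1>0$. Now (16) gives
$$A_p(K,v)-1\ge\frac{c_0Z\log m}{v+1+Z+Z\log m},$$
which is bounded away from zero. ∎

**Proof of Theorem 3.** For (7), choose $K'>K$ with $\rho(K')<\rho(K)+\eta/2$. For (8), take $K'=2K$, which changes Λ by at most a constant factor. Choose $\epsilon$ and $\delta>0$ as the preceding proofs require for $K'$ and $\eta/2$, and with $K/(1-\delta)\le K'$.

Let $S=\hat\Sigma/(1-\delta/2)$, where $\hat\Sigma$ is the sample covariance matrix. Use the estimator constructed above if $\mathrm{cond}(S)\le K'$, and use x otherwise. After S is normalized, the lists are subsets of a fixed finite set, so they can be chosen measurably.

Let Ω be the event $(1-\delta)S\preceq\Sigma\preceq S$. Because S and x are independent, the required bound holds conditionally on S throughout Ω.

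The singular values of an $(n-1)\times p$ standard Gaussian matrix lie within $\sqrt p+s$ of $\sqrt{n-1}$, except with probability at most $2e^{-s^2/2}$ (Davidson and Szarek [8], Theorem II.13). Hence $P(\Omega^c)\le2e^{-c_2n}$ when $n\ge C'p$, where $c_2$ and $C'$ depend only on δ.

Comparison with the zero sequence in (6) shows that $|z-F(\hat d)z|^2\le2p+16/\epsilon$. The loss is therefore always at most
$$2(x-\theta)'\Sigma^{-1}(x-\theta)+2(2p+16/\epsilon)\|\Sigma^{-1/2}S\Sigma^{-1/2}\|.$$
This variable has second moment $O(p^2)$, uniformly in θ and Σ. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(pe^{-c_2n/2})=O(1)$ to the risk. ∎

**Proof of Theorem 4.** Let Σ be the direct sum of copies of the covariance in Section 2, the j-th copy having $m_j$ pairs. Let $m_j$ increase so fast that the number $p_j$ of coordinates in earlier copies is $o(\log m_j)$. Choose $\rho_j\uparrow\rho(K)$, with corresponding $\alpha_j$ and $\beta_j$. Put
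$$\lambda_1=1,\qquad\lambda_{j+1}=2\lambda_j\beta_j/\alpha_{j+1},\qquad c_j=(\log m_j)/\rho_j,\qquad\tau_j^2=1/(c_j\lambda_j).$$
Then $\tau_j\to0$.

By (5), there is an index $k_j$ such that $\hat\theta_{\tau_j}$ has risk at least $(1-\pi_{m_j})\log m_j$ at the vector $\theta^{(k_j)}$ supported on copy j. Define a to be $\lambda_ja^{(k_j)}$ on copy j. This sequence is positive, nondecreasing and unbounded. By (4), the chosen vector lies in $E(\tau_j^2a)$.

The sequence $c_j\tau_j^2a=a/\lambda_j$ is at least 1 on all later copies, so $\psi(a/\lambda_j)\le p_j+1$. Hence
$$\nu(\tau_j^2a,\Sigma)\le c_j+p_j+1=(1+o(1))(\log m_j)/\rho(K),$$
and the theorem follows. ∎
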